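# WHEN DOES A DETECTION LIMIT MAKE A SINGLE-INDEX MODEL HARD TO ESTIMATE?

Claude

*Autonomous unpublished manuscript*

*Abstract:* With standard normal covariates and a polynomial link, the index of a single-index model can be estimated in polynomial time from a sample of size proportional to the dimension $d$. We ask whether this survives fixed censoring of the response. For symmetric error densities satisfying an analyticity condition and a mild tail condition, it does unless two things happen together: the error has a rational characteristic function, and the link never exceeds the detection limit. The latter forces more than half of the responses to be censored. Conversely, for every symmetric rational law and every censoring proportion in $(1/2,1)$, there are polynomial links of arbitrarily large generative exponent. For Laplace errors and links of degree at most an even number $D\ge4$, the worst-case sample size jumps at one half from order $d$ to order $d^{D/2}$. The upper bounds are attained by a spectral estimator, and the lower bound holds for statistical query algorithms. Normal, logistic and Student errors have no such jump.

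*Key words and phrases:* Fixed censoring, generative exponent, rational characteristic function, single-index model, statistical-computational gap.

## 1. Introduction

Many assays report a response only when it exceeds a known detection limit. The classical model for such data is linear with normal errors (Tobin, 1958). Lewbel and Linton (2002) and Chen, Dahl and Khan (2005) let the regression function be nonparametric, at a cost that grows quickly with the number of covariates. To avoid this cost, Huang, Li, Liang and Tang (2020) adopted a single-index structure. They observed that the censored response again follows a single-index model, with the same index and a new link, and they estimated the index by profile least squares in fixed dimension. Their simulations, with two covariates and up to 40% censoring, gave similar results for normal and Laplace errors.

When the dimension $d$ is large, it matters which link one has. For standard normal covariates, Damian et al. (2024) attached to each single-index model an integer $\kappa$, the *generative exponent*, extending a criterion of Mondelli and Montanari (2019). Order $d^{\max(1,\kappa/2)}$ observations suffice for estimating the index in polynomial time, and order $d^{\kappa/2}$ are necessary for statistical query algorithms. Polynomial links are always easy, since they have $\kappa\le2$ (Chen and Meka, 2020; Damian et al., 2024; Lee et al., 2024). Adding normal errors does not change $\kappa$ (Damian et al., 2024, Theorem 5.2), although large errors inflate the constants (Defilippis et al., 2026). These results concern fully observed responses, and the arguments for polynomials rely on extreme values or high powers of the response. A detection limit can remove exactly this information.

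It is therefore natural to ask whether passing from the latent link to the new link can bring back the curse of dimensionality. To our knowledge this has not been studied. We show that it can, and we determine when for polynomial links, normal covariates and a class of symmetric errors that includes the usual smooth families. The exponent can rise only if the error has a rational characteristic function and more than half of the responses are censored. Under every such law it can rise without bound, at every censoring proportion in $(1/2,1)$. For Laplace errors we find the largest exponent in each degree and all links of even degree $D\ge 4$ that attain it. Normal and Laplace errors thus lie on opposite sides of the classification.

Section 2 describes the model, the exponent and two estimators. Section 3 states the results, and Section 4 gives examples. The proofs are in the Supplementary Materials that follow.

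## 2. Model and Methods

### 2.1 Model

We observe $n$ independent copies of $(X,Y)$, where

$$Y=\max(Y^*,c),\qquad Y^*=m(U)-\epsilon,\qquad U=X^\top\beta,\qquad \|\beta\|=1. \tag{2.1}$$

The limit $c$ is known. The link $m$ and the law of $\epsilon$ are unknown and do not vary with $d$.

**Assumption A.1.** $X\sim N(0,I_d)$. The error $\epsilon$ is independent of $X$ and has a symmetric density $f$, with distribution function $F$.

Write $\delta=I(Y>c)$ and $q(u)=P(Y>c\mid U=u)=F\{m(u)-c\}$. The censoring proportion is $p=1-Eq(U)$. We measure the error of a unit vector $b$ by $L(b,\beta)=\{1-(b^\top\beta)^2\}^{1/2}$.

### 2.2 The generative exponent under censoring

Let $\phi$ be the standard normal density and $H_k=(-1)^k\phi^{(k)}/\phi$ the $k$th Hermite polynomial. Following Damian et al. (2024), define

$$\kappa=\min\big\{k\ge1:\ E\{H_k(U)\mid Y\}\text{ is not almost surely }0\big\}.$$

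The *uncensored exponent* is defined in the same way from $Y^*$. Put

$$G_k(t)=E[H_k(U)F\{m(U)-t\}].$$

For a nonconstant polynomial $m$, let $\kappa_0=2$ if $m$ is an even function and $\kappa_0=1$ otherwise.

**Proposition 1.** *Under Assumption A.1, $\kappa$ is the smallest $k\ge1$ for which $G_k$ is not identically zero on $[c,\infty)$. If $m$ is a polynomial of degree $D\ge1$ and $0<p<1$, then the uncensored exponent is $\kappa_0$, and $\kappa_0\le\kappa\le D$.*

**Remark 1.** Suppose that $EY^2<\infty$. The new link of Huang et al. (2020) is $r(u)=E(Y\mid U=u)$, and its Hermite coefficients are $r_k=E\{H_k(U)r(U)\}=\int_c^\infty G_k(t)\,dt$ for $k\ge1$. By Mehler's formula, their population criterion at a unit vector $b$ is

$$E\{Y-E(Y\mid X^\top b)\}^2=\operatorname{var}(Y)-\sum_{k\ge\kappa}r_k^2\,(b^\top\beta)^{2k}/k!.$$

A large $\kappa$ makes this criterion very flat at a random starting value, where $b^\top\beta$ has order $d^{-1/2}$.

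### 2.3 Estimation of $\beta$

Let $\phi_d$ be the density of $X$ and $\Delta$ the Laplacian. For $l\ge0$, define a vector and a matrix by

$$J_{2l+1}=-\nabla\Delta^l\phi_d/\phi_d,\qquad J_{2l+2}=\nabla^2\Delta^l\phi_d/\phi_d .$$

In particular, $J_1(x)=x$ and $J_2(x)=xx^\top-I_d$. Fix an integer $K\ge1$.

**Step 1.** For $k\le K$ and $t\in\{c,Y_1,\ldots,Y_n\}$, compute $\hat A_k(t)=n^{-1}\sum_{i}I(Y_i>t)J_k(X_i)$.

**Step 2.** Among these, select one of largest operator norm, treating vectors as $d\times1$ matrices.

**Step 3.** Let $\hat\beta_K$ be its leading left singular vector.

This is a version of the partial-trace estimator of Damian et al. (2024), with the transformation of the response chosen from the data. It runs in polynomial time and uses neither $m$ nor $F$. For comparison, let $\check\beta$ be the direction found by an exhaustive search maximizing $|\sum_i(\delta_i-\bar\delta)I(X_i^\top b>s)|$ over unit vectors $b$ and real $s$.

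## 3. Asymptotic Properties

The classification uses two further assumptions.

**Assumption A.2.** The density $f$ is real analytic on $(0,\infty)$. For some $t_0>0$ and $\alpha\in(0,\pi/2)$, it extends to a bounded analytic function on a neighborhood of the sector $\{t_0+t:|\arg t|\le\alpha\}$.

**Assumption A.3.** There is no integer $D\ge3$ for which $-\log P(\epsilon>t)\asymp t^{2/D}$ as $t\to\infty$.

Assumption A.2 allows a singularity at the origin and implies $0<p<1$. It holds for every scale mixture of normal densities, because $|\sigma^{-1}\phi(t/\sigma)|\le C/|t|$ uniformly in $\sigma>0$ when $|\arg t|\le\pi/6$. It also holds for exponential power densities, and for all symmetric densities with a rational characteristic function. Assumption A.3 holds whenever $\epsilon$ has a finite exponential moment, or some moment of $\epsilon$ is infinite. It is needed only for links that are unbounded above, and we do not know whether it can be dropped.

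Our first result uses neither assumption. Say that $F$ has *property (P)* if $Ee^{z\epsilon}$ is finite near $z=0$ and continues to a meromorphic function on $\mathbb C$ with a pole on the positive real axis.

**Theorem 1.** *Let Assumption A.1 hold.*

*(i) Suppose that $m$ is a polynomial of degree $D\ge1$, that $0<p<1$, and that $\kappa>\kappa_0$. If $m$ is bounded above, then $F$ has property (P). Otherwise $D\ge3$ and $-\log P(\epsilon>t)\asymp t^{2/D}$.*

*(ii) Suppose that $m$ is any bounded measurable link with $\inf_u q(u)>0$. If $\kappa$ exceeds the uncensored exponent, then $F$ has property (P).*

The next theorem is the main result.

**Theorem 2.** *Let Assumptions A.1–A.3 hold.*

*(i) For a nonconstant polynomial link, $\kappa=\kappa_0$ unless the characteristic function of $\epsilon$ is rational and $m(u)\le c$ for all $u$. The latter condition implies $p>1/2$.*

*(ii) Suppose that both conditions in (i) hold. Let $\Lambda$ be the set of poles of $Ee^{z\epsilon}$ in $\operatorname{Re}z>0$, and let $n_\lambda$ be the order of the pole $\lambda$. Then*

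$$\kappa=\min\big\{k\ge1:\ E\{H_k(U)m(U)^je^{\lambda m(U)}\}\ne0\text{ for some }\lambda\in\Lambda,\ 0\le j<n_\lambda\big\}.$$

*(iii) If the characteristic function is rational, then for every $K$ and every $p\in(1/2,1)$ there is a nonconstant polynomial link with censoring proportion $p$ and $\kappa>K$.*

For Laplace errors the bound $\kappa\le D$ of Proposition 1 is attained. We take unit scale, which loses no generality.

**Theorem 3.** *Let Assumption A.1 hold with $f(t)=e^{-|t|}/2$. Every link of odd degree has $\kappa=1$. Let $D\ge4$ be even. For each $a>0$ there is a unique polynomial $m_a$ with leading term $-au^D$ and $Em_a(U)=0$ such that*

$$E\{H_k(U)e^{m_a(U)}\}=0,\qquad k=1,\ldots,D-1. \tag{3.1}$$

*A link of degree $D$ has $\kappa=D$ if and only if it equals some $m_a$ plus a constant and never exceeds $c$. Such links exist for every censoring proportion $p\in(1/2,1)$.*

We now translate these results into sample sizes. Let $\eta_K=\max_{1\le k\le K}\sup_{t\ge c}|G_k(t)|$, which is positive exactly when $\kappa\le K$.

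**Theorem 4.** *Let Assumption A.1 hold.*

*(i) If $\kappa\le K$ and $n\ge d^{\lceil K/2\rceil}$, then $EL(\hat\beta_K,\beta)\le C_K\,\eta_K^{-1}(d^{\lceil K/2\rceil}/n)^{1/2}$, where $C_K$ depends only on $K$.*

*(ii) If $q(U)$ is not almost surely constant and $n/d\to\infty$, then $L(\check\beta,\beta)\to0$ in probability.*

For lower bounds we use the statistical query model. The oracle $\mathrm{VSTAT}(n)$ represents a sample of size $n$. It returns the mean $\mu$ of any requested $[0,1]$-valued function of $(X,Y)$, with an arbitrary error of at most $\{\mu(1-\mu)/n\}^{1/2}+1/n$. We need the following consequence of Theorem 3.2 of Damian et al. (2024).

> **(SQ)** Fix $s>0$ and a law of $(U,Y)$ with $EY^2<\infty$ and exponent $\kappa$. For large $d$, an algorithm that makes at most $d^s$ queries to $\mathrm{VSTAT}(n)$ and returns, for every $\beta$, a unit vector $b$ with $|b^\top\beta|$ bounded away from zero requires $n\ge d^{\kappa/2}/C$. The constant $C$ does not depend on $d$.

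For $p_0<1$, let $\mathcal P(D,B,p_0)$ be the set of polynomial links of degree at most $D$ with coefficients in $[-B,B]$, with $\operatorname{var}m(U)\ge1/B$, and with $p\le p_0$.

**Corollary 1.** *Let Assumptions A.1–A.3 hold. Below, $C$ does not depend on $n$, $d$ or $\beta$.*

*(i) If the characteristic function of $\epsilon$ is not rational, or if $p_0\le1/2$, then*
$$\sup_{m\in\mathcal P(D,B,p_0)}EL(\hat\beta_2,\beta)\le C(d/n)^{1/2}.$$

*(ii) For Laplace errors, $p_0>1/2$ and even $D\ge4$,*
$$\sup_{m\in\mathcal P(D,B,p_0)}EL(\hat\beta_D,\beta)\le C(d^{D/2}/n)^{1/2}.$$
*If $B$ is large enough, the class contains a link for which the algorithms in (SQ) require $n\ge d^{D/2}/C$, even when $m$ and $F$ are known. For this link, $\check\beta$ is consistent as soon as $n/d\to\infty$.*

**Remark 2.** One half is familiar as the censoring level beyond which a conditional median is unobservable (Chen, Dahl and Khan, 2005). Its role here is different, since the index stays identified and the obstacle is computational. The lower bound concerns statistical query algorithms, not all polynomial-time algorithms. It is also a worst-case statement: as is usual for large generative exponents, the hard links satisfy exact moment equations. Finally, our design is normal, whereas that of Huang et al. (2020) is bounded and of fixed dimension.

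## 4. Examples

**Example 4.1 (a hard quartic).** Take Laplace errors and

$$m(u)=u^2/2-au^4,\qquad a=\{\Gamma(3/4)/\Gamma(1/4)\}^2\approx0.1142 .$$

The density proportional to $e^{m}\phi$ is proportional to $e^{-au^4}$. It is symmetric with unit variance, so (3.1) holds with $D=4$. The maximum of $m$ is $1/(16a)\approx0.547$, and a limit at this level censors about 64% of the responses. For any lower limit, $\kappa=2$ and order $d$ observations suffice. For this limit and every higher one, $\kappa=4$ and the required order in Corollary 1(ii) is $d^2$.

The mechanism is the lack of memory of the exponential law. When $m\le c$, the excess $Y-c$ of an uncensored response is independent of $X$. The data then say only which cases were detected, and the covariates of those cases have the same first three moments as the population.

**Example 4.2 (error laws).** For polynomial links, a detection limit never changes the exponent under normal, logistic or Student errors. For these three laws this also follows directly, because $G_k$ is real analytic. By Theorem 1, the same holds for every bounded symmetric error density when $0<p<1$. Theorem 2 separates laws that look alike.

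- Among densities proportional to $\exp(-|t|^s)$ with $s\ge1$, the exponent can rise only for $s=1$.
- Among variance-gamma laws, with characteristic function $(1+\omega^2)^{-s}$, it can rise exactly when $s$ is an integer.
- A Laplace error plus an independent normal error of any positive variance is not rational. Adding normal noise *before* censoring therefore restores $\kappa\le2$ for every polynomial link.

**Example 4.3 (the threshold needs a restriction on the link).** Take Laplace errors, and fix $K\ge1$, $\pi\in(0,1)$ and $h>0$. Lyapunov's convexity theorem gives a set $A$ with $P(U\in A)=\pi$ and $E\{H_k(U)I(U\in A)\}=0$ for $1\le k\le K$. The case $k=1$ shows that $A\cap(0,\infty)$ has positive measure. Choose $v\ne0$ supported on this set, with $|v|\le1/4$ and $E\{H_k(U)v(U)\}=0$ for $k\le K$. Put $m=c+\log(1/2+v)$ on $A$ and $m=c+h$ elsewhere.

For $t\ge c$, $F(m-t)$ is a linear combination of $1$, $I_A$ and $v$, so $\kappa>K$. On the other hand, $v^2$ is a function of $m$ and $E\{Uv(U)^2\}>0$. Thus the compactly supported function $T_1$ defined below is nonzero, and by (S.1) the uncensored exponent is one. Since $p\le\pi+e^{-h}/2$, arbitrarily light censoring can raise the exponent of a bounded measurable link.

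## Supplementary Materials

Throughout, $C$ is a positive constant that may change from line to line, and $\tilde g(z)=\int e^{zt}g(t)\,dt$. For $k\ge1$, put $T_k(y)=E[H_k(U)I\{m(U)>y\}]$. Conditioning on $\epsilon$ and using symmetry gives

$$G_k(t)=ET_k(t+\epsilon)=(T_k*f)(t). \tag{S.1}$$

For a polynomial link, write $T=T_{\kappa_0}$ and $G=G_{\kappa_0}$. The function $T$ is bounded and continuous, and it vanishes outside the range of $m$. Since $H_k\phi=-(H_{k-1}\phi)'$, at a noncritical value $y$ we have

$$T(y)=\sum_{u\in\mathbb R:\ m(u)=y}\operatorname{sign}\{m'(u)\}\,H_{\kappa_0-1}(u)\phi(u). \tag{S.2}$$

### S1. A lemma on polynomial links

**Lemma 1.** *Let $m$ be a polynomial of degree $D\ge1$ with leading coefficient $a_D$, and let $\varsigma=\operatorname{sign}(a_D)$. Replace $\varsigma$ by $-\varsigma$ if necessary.*

*(i) There is $y_0>0$ such that $\exp(-C|y|^{2/D})\le\varsigma T(y)\le\exp(-|y|^{2/D}/C)$ for all $y$ in the range of $m$ with $|y|\ge y_0$. If $D\le2$, then $\varsigma T\ge0$ everywhere.*

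*(ii) Some moment $\int y^jT(y)\,dy$ is nonzero.*

*(iii) $T$ does not vanish identically on any open interval in the range of $m$.*

*(iv) If $M=\sup m<\infty$, there are $\gamma>0$ and $C_1\ne0$ such that $\tilde T(z)\sim C_1z^{-\gamma-1}e^{Mz}$ as $|z|\to\infty$, uniformly in $|\arg z|\le\pi/2-\tau$, for every $\tau>0$.*

**Proof.** (i) For large $|y|$, the real roots of $m(u)=y$ have modulus of order $|y|^{1/D}$. If $D$ is odd, there is one root $u$, and $T=\operatorname{sign}(a_D)\phi(u)$. If $m$ is even, the roots are $\pm u$ with $u>0$, and $T=2\operatorname{sign}(a_D)u\phi(u)$.

In the remaining case there are two roots $u_-<u_+$, and $T=\operatorname{sign}(a_D)\{\phi(u_+)-\phi(u_-)\}$. The algebraic function $u_++u_-$ is not identically zero, because $m$ is not even. It is therefore asymptotic to a nonzero multiple of a power of $|y|$, and the mean value theorem gives the bounds.

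When $D\le2$, these formulas hold throughout the interior of the range. For $D=2$ the sum $u_++u_-$ is constant, so $T$ has one sign.

(ii) Let $j\to\infty$ through even integers. By (i), the region $|y|\ge y_0$ contributes at least $(y_0+1)^j/C$ to $\varsigma\int y^jT$. The rest is $O(y_0^j)$.

(iii) Suppose that $T=0$ on such an interval, which we may take to be free of critical values. If $m$ is even, the roots $u$ and $-u$ contribute equally to (S.2), and we retain only the positive roots. Otherwise we retain all real roots.

For large $|w|$ there is an analytic function $\chi(w)=w+O(1)$ with $m\{\chi(w)\}=a_Dw^D$. The roots of $m(u)=a_Dw^D$ are the numbers $\chi(\zeta w)$ with $\zeta^D=1$. Continue the retained roots analytically to large $|y|$ along a complex path that avoids the critical values. We obtain

$$\sum_{\zeta\in Z}\pm H_{\kappa_0-1}\{\chi(\zeta w)\}\exp\{-\chi(\zeta w)^2/2\}=0$$

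for all large $|w|$, where $Z$ is a nonempty set of $D$th roots of unity. After rotating $w$, we may assume that $1\in Z$.

Put $w=is$ and let $s\to\infty$. The term indexed by $\zeta$ has modulus $\exp\{\operatorname{Re}(\zeta^2)s^2/2+O(s)\}$. Hence $-1\in Z$, so $D$ is even. Moreover, the terms $\zeta=\pm1$ cancel up to a relative error $O(e^{-\tau s^2})$ for some $\tau>0$.

If $m$ is even, then $\chi$ is odd. Continuing back along the path, we find two positive roots with sum zero, which is impossible.

If $m$ is not even, then $H_{\kappa_0-1}=1$, and $\Omega(w)=\chi(w)^2-\chi(-w)^2$ satisfies $e^{\Omega(is)}=1+O(e^{-\tau s^2})$. By continuity, $\Omega(is)$ tends to a constant faster than any power of $s$. Since $\Omega$ is meromorphic at infinity, it is constant. Since it is odd, it is zero. Thus $\chi(-w)=-\chi(w)$, and $m\{-\chi(w)\}=a_Dw^D=m\{\chi(w)\}$. This makes $m$ even, a contradiction.

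(iv) By (S.2), $T(M-v)$ has a convergent expansion in fractional powers of $v$ as $v\downarrow0$. The expansion is nonzero by (iii), and $T(M)=0$. Hence $T(M-v)$ is asymptotic to a nonzero multiple of $v^\gamma$ with $\gamma>0$. Apply Watson's lemma to $\tilde T(z)=e^{Mz}\int_0^\infty e^{-zv}T(M-v)\,dv$. ∎

### S2. Proof of Proposition 1

We have $E\{H_k(U)\mid Y\}=0$ if and only if $E\{H_k(U)I(Y>t)\}=0$ for all $t$. This expectation is zero for $t<c$ and equals $G_k(t)$ for $t\ge c$, which proves the first claim. For $Y^*$ the same statement holds with $\mathbb R$ in place of $[c,\infty)$.

If $m$ is even, then $G_1\equiv0$, so both exponents are at least $\kappa_0$. By Lemma 1(i)–(ii), $\omega\mapsto\tilde T(i\omega)$ is smooth and does not vanish to infinite order at the origin. Since $\tilde f(0)=1$, it follows that $G=T*f\not\equiv0$. So the uncensored exponent is $\kappa_0$.

Finally, $q(U)$ is a nondecreasing function of $m(U)$. It is not almost surely constant, because $m$ is unbounded and $0<p<1$. Hence $\operatorname{cov}\{m(U),q(U)\}>0$. As $m-Em(U)$ is a linear combination of $H_1,\ldots,H_D$, we have $G_k(c)\ne0$ for some $k\le D$. ∎

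### S3. Proof of Theorem 1

In part (i), the hypothesis says that $G=0$ on $[c,\infty)$.

*Links bounded above.* The transforms $\tilde G$ and $\tilde T$ are analytic in $\operatorname{Re}z>0$ and continuous up to the imaginary axis. On that axis $\tilde G=\tilde T\tilde f$. Also, $|\tilde G(z)|\le Ce^{c\operatorname{Re}z}$. We continue $\tilde f$ by dividing the two transforms, a device that also appears in Kwaśnicki (2019, Lemma 4).

Let $j$ be the order of the first nonzero moment of $T$. By Taylor's formula, $\tilde T(z)$ is asymptotic to a nonzero multiple of $z^j$ as $z\to0$ in $\operatorname{Re}z\ge0$. Define $R=\tilde G/\tilde T$ in the right half-plane, $R(z)=R(-z)$ in the left half-plane, and $R=\tilde f$ on the axis.

Since $\tilde f$ is even, $R$ is continuous in a punctured disc about zero. It is analytic there by Morera's theorem. It is $O(|z|^{-j})$ and is bounded on the axis, so the singularity at zero is removable.

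The characteristic function of $\epsilon$ is therefore analytic at the origin. By Lukacs (1970, Theorem 7.1.1), $Ee^{z\epsilon}$ converges in a maximal strip $|\operatorname{Re}z|<\lambda_0$ with $\lambda_0>0$, and $\lambda_0$ is a singular point if it is finite. Together with $R$, this continues $\tilde f$ meromorphically to $\mathbb C$. Lemma 1(iv) gives, for each $\tau>0$ and large $|z|$,

$$|\tilde f(z)|\le C|z|^{\gamma+1}e^{(c-M)\operatorname{Re}z},\qquad|\arg z|\le\pi/2-\tau. \tag{S.3}$$

If $\lambda_0=\infty$, then (S.3) on the positive axis gives $|\epsilon|\le c-M$ almost surely, so $p=1$. This is excluded. Hence $\lambda_0$ is finite and is a pole, which proves (P).

*Links unbounded above.* If $D\le2$, Lemma 1(i) and (S.1) give $G(t)\ne0$ for large $t$. So $D\ge3$. For large $t$,

$$0=\varsigma ET(t+\epsilon)\ge P(0\le\epsilon\le t)\,e^{-C(2t)^{2/D}}-\|T\|_\infty P(\epsilon<y_0-t).$$

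By symmetry, $-\log P(\epsilon>t)\le Ct^{2/D}$ for large $t$.

For the reverse bound, put $W(t)=\int T(y-t)G(y)\,dy$. This is the convolution of $T(-\cdot)$, $T$ and $f$, so it is even. Since $G$ vanishes on $[c,\infty)$, we have $|W(t)|\le\|G\|_\infty\int_{-\infty}^{c-t}|T|$. Thus both $W$ and $T$ are $O\{\exp(-|t|^{1/s}/C)\}$ on the whole line, with $s=D/2$. Their Fourier transforms consequently lie in the Gevrey class defined by $|g^{(l)}|\le C^{l+1}(l!)^s$ for all $l$.

Near zero, this class is closed under products and under reciprocals of nonvanishing functions. It is also closed under division by $\omega$ when $g(0)=0$, since $g(\omega)/\omega=\int_0^1g'(\theta\omega)\,d\theta$. Now

$$\tilde W(i\omega)=|\tilde T(i\omega)|^2\,\tilde f(i\omega).$$

The factor $|\tilde T(i\omega)|^2$ has a zero of finite order at the origin, and $\tilde W$ vanishes there to at least that order. So $\tilde f(i\omega)$ lies in the same class near zero. This gives $E\epsilon^{2l}\le C^{2l+1}\{(2l)!\}^s$. Markov's inequality, with $2l$ close to a small multiple of $t^{1/s}$, yields $P(\epsilon>t)\le C\exp(-t^{2/D}/C)$.

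*Part (ii).* Let $k$ be the uncensored exponent. Then $T_k$ is nonzero and supported in $[\inf m,\sup m]$, and $G_k=0$ on $[c,\infty)$. The transform $\tilde T_k$ is entire and nonzero, so the continuation argument above applies. It remains to exclude $\lambda_0=\infty$.

The limit superior of $\lambda^{-1}\log|\tilde T_k(\lambda)|$ as $\lambda\to\infty$ is the right endpoint of the support of $T_k$ (Boas, 1954, Section 6.9). It is therefore at least $\inf m$. If $\lambda_0=\infty$, the identity $\tilde G_k=\tilde T_k\tilde f$ gives

$$\operatorname{ess\,sup}\epsilon=\lim_{\lambda\to\infty}\lambda^{-1}\log\tilde f(\lambda)\le c-\inf m.$$

Then $\inf q=F(\inf m-c)=0$, a contradiction. ∎

### S4. Proof of Theorem 2

*Part (i).* Suppose that $\kappa>\kappa_0$. By Theorem 1 and Assumption A.3, $m$ is bounded above, (P) holds, and (S.3) is available. Take $t_1\ge\max(t_0,c-M)$, and put $g(t)=f(t_1+t)I(t\ge0)$. Its transform is analytic in $\operatorname{Re}z<\lambda_0$. The formula

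$$\tilde g(z)=e^{-t_1z}\tilde f(z)-\int_{-\infty}^{t_1}e^{z(t-t_1)}f(t)\,dt,\qquad\operatorname{Re}z>0,$$

continues it meromorphically to $\mathbb C$. By (S.3), $\tilde g(z)=O(|z|^{\gamma+1})$ for large $|z|$ with $|\arg z|\le(\pi-\alpha)/2$.

For negative real $z$, Assumption A.2 lets us rotate the ray of integration defining $\tilde g$ to $\arg t=\pm\alpha$. The rotated integrals are analytic in the half-planes $\operatorname{Re}(ze^{\pm i\alpha})<0$. They therefore equal $\tilde g$ there, and they are bounded by $C/|\operatorname{Re}(ze^{\pm i\alpha})|$. Hence $\tilde g(z)=O(1/|z|)$ when $(\pi-\alpha)/2\le|\arg z|\le\pi$.

Thus $\tilde g$ is meromorphic with polynomial growth outside a disc, so it is rational. It vanishes at infinity, and its poles lie in $\operatorname{Re}z>0$. By partial fractions, $f$ is a finite linear combination of terms $t^je^{-\lambda t}$ on $(t_1,\infty)$. By analyticity the same holds on $(0,\infty)$. By symmetry, $\tilde f$ is rational.

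A nonzero rational function cannot decay exponentially along the positive axis. So (S.3) forces $M\le c$. Finally, $F(s)<1/2$ for $s<0$, because $f$ is analytic and not identically zero on $(0,\infty)$. Hence $q(U)<1/2$ almost surely, and $p>1/2$.

*Part (ii).* By partial fractions, $F(s)=\sum_{\lambda\in\Lambda}Q_\lambda(s)e^{\lambda s}$ for $s\le0$, where $Q_\lambda$ is a polynomial of degree $n_\lambda-1$. Consider the span $\mathcal E$ of the functions $F(\cdot-t)$, $t\ge0$, restricted to $(-\infty,0]$. It is finite dimensional and invariant under these translations, so it is closed under differentiation. Hence $\mathcal E$ is spanned by the functions $s^je^{\lambda s}$ with $\lambda\in\Lambda$ and $j<n_\lambda$.

When $m\le c$, the function $G_k$ vanishes on $[c,\infty)$ if and only if $E[H_k(U)g\{m(U)-c\}]=0$ for all $g\in\mathcal E$. This is the stated formula.

*Part (iii).* We first construct a step link, and then perturb it into a polynomial. The problem is related to that of Oko et al. (2024), who construct polynomials with several powers orthogonal to given Hermite polynomials.

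Let $g_1,\ldots,g_N$ be a basis of $\mathcal E$ consisting of real functions, and put $\psi_i(x)=g_i(-x^2)$. These functions have bounded derivatives of orders zero, one and two. For $s\in L^2(\phi)$, define

$$\Psi(s)=\big(E[H_k(U)\psi_i\{s(U)\}]\big)_{0\le k\le K,\ 1\le i\le N}.$$

By the Cauchy–Schwarz inequality, $\Psi$ is Lipschitz on $L^2(\phi)$.

The space $\mathcal E$ contains no nonzero constant, so the $\psi_i'$ are linearly independent on $(0,\infty)$. Choose distinct $x_1,\ldots,x_J>0$ such that the matrix $(\psi_i'(x_j))$ has rank $N$. The function $F(-x^2)$ takes every value in $(0,1/2)$. After adding two points, we can therefore find probabilities $\pi_j>0$ with $\sum_j\pi_jF(-x_j^2)=1-p$.

Lyapunov's convexity theorem gives a partition $A_1,\ldots,A_J$ of $\mathbb R$ with $P(U\in A_j)=\pi_j$ and $E\{H_k(U)I(U\in A_j)\}=0$ for $1\le k\le K$. Put $s_0=\sum_jx_jI_{A_j}$. The coordinates of $\Psi(s_0)$ with $k\ge1$ vanish.

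The functions $H_k\psi_i'(s_0)$ are linearly independent in $L^2(\phi)$. Indeed, a vanishing combination with coefficients $b_{ki}$ is a zero polynomial on each $A_j$. So $\sum_ib_{ki}\psi_i'(x_j)=0$ for all $k$ and $j$, and the rank condition gives $b_{ki}=0$.

Polynomials are dense in $L^2(\phi)$. There are therefore polynomials $v_\theta$, linear in $\theta\in\mathbb R^{(K+1)N}$, such that $E[H_k(U)\psi_i'\{s_0(U)\}v_\theta(U)]=\theta_{ki}$. By Taylor's formula,

$$\Psi(s_0+v_\theta)=\Psi(s_0)+\theta+O(\|\theta\|^2).$$

Take $\rho$ so small that the remainder has norm at most $\rho/2$ for $\|\theta\|\le\rho$. Then take a polynomial $s_1$ within distance $\rho$ of $s_0$, and so close to it that $\|\Psi(s_1+v_\theta)-\Psi(s_0+v_\theta)\|\le\rho/2$ for all $\theta$. The continuous map

$$\theta\mapsto\theta-\Psi(s_1+v_\theta)+\Psi(s_0)$$

sends the ball $\|\theta\|\le\rho$ into itself. At a Brouwer fixed point, the polynomial $s=s_1+v_\theta$ satisfies $\Psi(s)=\Psi(s_0)$. It lies within $O(\rho)$ of $s_0$, so it is nonconstant for small $\rho$.

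Put $m=c-s^2$. The coordinates with $k\ge1$ give $\kappa>K$ by part (ii). The coordinates with $k=0$ give $EF\{-s(U)^2\}=1-p$, because $F\in\mathcal E$. ∎

### S5. Proof of Theorem 3

Here $\tilde f(z)=(1-z^2)^{-1}$. Links of odd degree are unbounded above, so they have $\kappa=1$ by Theorem 2(i).

Let $D\ge4$ be even. We use the standard moment-matching argument for exponential families. Put $P_\theta=-H_D+\sum_{j=1}^{D-1}\theta_jH_j$ and

$$S_a(\theta)=a^{-2}E\{e^{aP_\theta(U)}-1-aP_\theta(U)\}=a^{-2}\{Ee^{aP_\theta(U)}-1\}.$$

This function is finite, smooth and strictly convex on $\mathbb R^{D-1}$. Every nonzero combination of $H_1,\ldots,H_{D-1}$ is positive with positive probability, so $S_a$ tends to infinity along every ray from the origin. It therefore has exactly one stationary point, its minimizer $\theta_a$. Stationarity is equivalent to (3.1) for $m_a=aP_{\theta_a}$, which proves existence and uniqueness. Theorem 2(i)–(ii) and the bound $\kappa\le D$ now give the characterization of the links with $\kappa=D$.

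As $a\downarrow0$, dominated convergence gives $S_a(\theta)\to(D!+\sum_jj!\,\theta_j^2)/2$. These functions are convex and the limit has the unique minimizer $0$, so $\theta_a\to0$. Hence $M_a=\max m_a=O(a)$. Jensen's inequality gives $Ee^{m_a(U)}\ge1$.

For $h\ge0$, the link $m_a-M_a+c-h$ has $\kappa=D$ and

$$1-p=\tfrac12e^{-h-M_a}Ee^{m_a(U)}.$$

At $h=0$ the right side is at least $e^{-M_a}/2$, which tends to $1/2$ as $a\downarrow0$. It decreases continuously to zero as $h\to\infty$. So every $p\in(1/2,1)$ occurs. ∎

### S6. Proofs of Theorem 4 and Corollary 1

*Theorem 4(i).* Define $\hat A_k(t)$ for all $t\ge c$ by the formula in Step 1. This adds no new values. Gaussian integration by parts shows that $A_k(t)=E\hat A_k(t)$ equals $G_k(t)\beta$ for odd $k$ and $G_k(t)\beta\beta^\top$ for even $k$. Let

$$e_n=\max_{k\le K}\sup_{t\ge c}\|\hat A_k(t)-A_k(t)\|.$$

The selected matrix has norm at least $\eta_K-e_n$. Its projection on $\beta^\perp$ has norm at most $e_n$. So $(\eta_K-e_n)L(\hat\beta_K,\beta)\le e_n$. Since $L\le1$, this gives $L(\hat\beta_K,\beta)\le2e_n/\eta_K$.

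Let $\xi_i$ be independent random signs. Symmetrize, order the observations by $Y_i$, and apply Lévy's maximal inequality conditionally on the data. This gives

$$Ee_n\le\frac4n\sum_{k\le K}E\Big\|\sum_i\xi_iJ_k(X_i)\Big\|.$$

It remains to bound the $k$th expectation by $C(nd^{\lceil k/2\rceil})^{1/2}$.

The heat equation for the $N(0,sI_d)$ density yields

$$J_{2l+1}(x)=\ell_{d+2}(\|x\|^2)\,x,\qquad J_{2l+2}(x)=\ell_{d+4}(\|x\|^2)\,xx^\top-\ell_{d+2}(\|x\|^2)\,I_d,$$

where $\ell_\nu(\rho)=(2\partial_s)^l\{s^{-\nu/2}e^{\rho(1-1/s)/2}\}\big|_{s=1}$. At $s=1$, the logarithm of the expression in braces is zero and has first derivative $(\rho-\nu)/2$. Its higher derivatives are $O(|\rho-\nu|+\nu)$. Hence $|\ell_\nu(\rho)|\le C(|\rho-\nu|+\nu^{1/2})^l$. For $\nu=d+2$ and $\nu=d+4$, every moment of $d^{-l/2}\ell_\nu(\|X\|^2)$ is therefore bounded uniformly in $d$.

A second-moment calculation now handles odd $k$, and also the multiple of $I_d$ for even $k$. Write the remaining sum as $\sum_i\xi_iw_i\Theta_i\Theta_i^\top$. For $l=0$, take $w_i=1$ and $\Theta_i=X_i$. For $l\ge1$, take $\Theta_i=d^{1/2}X_i/\|X_i\|$ and $w_i=\ell_{d+4}(\|X_i\|^2)\|X_i\|^2/d$. In both cases the $\Theta_i$ are independent of $w$ and sub-Gaussian with an absolute constant. Bernstein's inequality and a union bound over a $1/4$-net of the sphere, of size at most $9^d$, give

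$$E\Big\|\sum_i\xi_iw_i\Theta_i\Theta_i^\top\Big\|\le C\big(d^{1/2}E\|w\|_2+d\,E\|w\|_\infty\big).$$

For $l=0$ this is at most $C(nd)^{1/2}$, since $n\ge d$. For $l\ge1$, second and fourth moments bound it by $Cd^{l/2}\{(nd)^{1/2}+dn^{1/4}\}$. This is at most $C(nd^{l+1})^{1/2}$, since $n\ge d^2$.

*Theorem 4(ii).* Half-spaces have Vapnik–Chervonenkis dimension $d+1$. So the criterion divided by $n$ is uniformly within $O_p\{(d/n)^{1/2}\}$ of $|\operatorname{cov}\{\delta,I(X^\top b>s)\}|$.

Let $g(s)=\operatorname{cov}\{\delta,I(U>s)\}$. This function is continuous, tends to zero at $\pm\infty$, and is not identically zero. At $b=\beta$, the population criterion has maximum $\|g\|_\infty$.

If $b^\top\beta=0$, the population criterion is zero. Otherwise it equals $|Eg(s'+\tau V)|$ for some $s'$, where $V\sim N(0,1)$ and $\tau=L(b,\beta)/|b^\top\beta|\ge L(b,\beta)$. Choose a compact interval outside which $|g|\le\|g\|_\infty/2$. When $L(b,\beta)\ge\tau_0>0$, the variable $s'+\tau V$ falls outside this interval with a probability bounded below uniformly in $s'$ and $d$. The population maximum is thus well separated, and consistency follows. ∎

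*Corollary 1.* The class $\mathcal P(D,B,p_0)$ is a compact set of coefficient vectors. Each $G_k(t)$ is continuous in the coefficients, so $\eta_K$ is lower semicontinuous. In case (i), $\eta_2>0$ on the class by Theorem 2(i). In case (ii), $\eta_D>0$ on the class by Proposition 1. Each is therefore bounded away from zero.

Theorem 4(i) gives the upper bounds, which are trivial when its condition on $n$ fails. For large $B$, the class in (ii) contains a link from Theorem 3 with $p=p_0$ and $\kappa=D$. Apply (SQ) and Theorem 4(ii) to this link. ∎

## References

Boas, R. P. (1954). *Entire Functions*. Academic Press, New York.

Chen, S., Dahl, G. B. and Khan, S. (2005). Nonparametric identification and estimation of a censored location-scale regression model. *J. Amer. Statist. Assoc.* **100**, 212–221.

Chen, S. and Meka, R. (2020). Learning polynomials in few relevant dimensions. In *Proceedings of the 33rd Conference on Learning Theory*.

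Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Defilippis, L., Krzakala, F., Loureiro, B. and Maillard, A. (2026). A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models. arXiv:2603.17896.

Huang, H., Li, Y., Liang, H. and Tang, Y. (2020). Estimation of single-index models with fixed censored responses. *Statist. Sinica*, manuscript SS-2017-0451.

Kwaśnicki, M. (2019). Random walks are determined by their trace on the positive half-line. arXiv:1902.08481.

Lee, J. D., Oko, K., Suzuki, T. and Wu, D. (2024). Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. arXiv:2406.01581.

Lewbel, A. and Linton, O. (2002). Nonparametric censored and truncated regression. *Econometrica* **70**, 765–779.

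Lukacs, E. (1970). *Characteristic Functions*, 2nd edition. Griffin, London.

Mondelli, M. and Montanari, A. (2019). Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.* **19**, 703–773.

Oko, K., Song, Y., Suzuki, T. and Wu, D. (2024). Learning sum of diverse features: computational hardness and efficient gradient-based training for ridge combinations. In *Proceedings of the 37th Conference on Learning Theory*.

Tobin, J. (1958). Estimation of relationships for limited dependent variables. *Econometrica* **26**, 24–36.
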